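# An Insertion Algorithm for the Longest Hamiltonian Circuit in a Normed Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Barvinok's theorem that, for a fixed norm in $\mathbb{R}^d$ and a fixed $\delta>0$, a longest Hamiltonian circuit through $n$ given points can be approximated in polynomial time with relative error less than $\delta$. The algorithm inserts the points one at a time into circuits with labeled edges and keeps one best circuit for each multiset of labels. Its correctness follows from a single induction, and no other algorithm is used as a subroutine. For a fixed polyhedral norm the circuit found is exactly optimal. These results are known, and faster algorithms exist; the contribution is the proof.

**Key words:** Hamiltonian circuit, Maximum Traveling Salesman Problem, combinatorial rank, dynamic programming

## 1. Introduction

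The Maximum Traveling Salesman Problem is NP-hard already for points in three-dimensional Euclidean space [2]. Nevertheless, in every fixed finite-dimensional normed space it can be approximated as closely as we wish in polynomial time. This paper gives an elementary explanation of that fact. As in [1], running time means the number of arithmetic operations and comparisons on a RAM. For rational input, our polynomial time algorithms also have polynomial bit complexity.

**Longest Hamiltonian Circuit Problem.** Given the coordinates of points $P_1,\ldots,P_n$ in a normed space $(\mathbb{R}^d,\|\cdot\|)$, find a cyclic ordering of the points which maximizes the sum of the distances between consecutive points.

Our goal is the main result of Barvinok's paper [1, Theorem 1.2].

**(1.1) Theorem.** *Suppose that $d\in\mathbb{N}$, a norm in $\mathbb{R}^d$ and $\delta>0$ are fixed. Then, from the coordinates of any points $P_1,\ldots,P_n\in\mathbb{R}^d$, one can construct in polynomial time a Hamiltonian circuit through these points whose length is maximal up to a relative error less than $\delta$.*

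We know of three kinds of earlier proofs.

The proof in [1] is algebraic. It uses an inner product of polynomials to compute Hamiltonian permanents of matrices of fixed rank. It then estimates the largest length by a high moment, obtained by interpolation, and recovers a circuit from repeated estimates.

The second kind goes back to Serdyukov [8] for the Euclidean norm. Shenmaier extended his result to all norms [9] and to doubling metrics [10, 11]. The short proofs in [10, 11] start from a weighted matching algorithm, which supplies a cycle cover of maximum weight, and then patch the cycles together. Geometric estimates and a packing argument bound the loss. The error bound is small only for large $n$, so small instances need a separate algorithm.

The third kind is due to Barvinok, Fekete, Johnson, Tamir, Woeginger and Woodroofe [2], who solve the problem exactly for polyhedral norms. Using Euler tours, they translate circuits into connected balanced subgraphs of an auxiliary graph. They enforce connectivity by enumerating spanning trees, and they solve a transportation problem for each tree and each degree sequence.

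Like [1] and [2], we pass through matrices of small *combinatorial rank*, that is, matrices of the form (1.2.1) below.

**(1.2) Theorem.** *Suppose that $r\in\mathbb{N}$ is fixed. Given real numbers $h_i^s$, $v_i^s$ for $1\le i\le n$ and $1\le s\le r$, one can construct in $O(n^{r^2+2})$ operations a Hamiltonian circuit of the largest weight in the complete directed graph with the weights*

$$w_{ij}=\max\{h_i^s+v_j^s:\ s=1,\ldots,r\}. \tag{1.2.1}$$

For such weights, [1, Theorem 7.4] gives an approximation under an additional hypothesis called well-centeredness. Exact solvability in polynomial time was established in [2]. Our proof uses no permanents, matchings, patching estimates, Euler tours or transportation problems. It needs no connectivity argument, because every partial solution is already a single circuit.

The idea is to let the two ends of an edge choose the index $s$ in (1.2.1) independently, and to demand agreement only after the last vertex has been inserted. The effect of inserting a vertex into an edge then depends on the indices at the ends of the edge, but not on the vertices there.

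Several ingredients come from earlier work. The passage from a norm to (1.2.1) is from [1], where it is credited to joint work with Onn and Gerards. Accounting separately for the two ends of an edge appears in [2]. Espelage, Gurski and Wanke [5] classify systems of paths by multisets of pairs of labels in their algorithm for graphs of bounded clique-width (see also [4]). Dynamic programming over permutations by successive insertions is folklore in programming contests. What we have not found in the literature is the combination given in Sections 2 and 3.

Section 2 describes insertions, Section 3 proves Theorem 1.2, and Section 4 deduces Theorem 1.1. The other result named in the title of [1], on counting Hamiltonian circuits, already has a classical proof of a few lines. We recall it in Section 5 for completeness and claim no simplification there.

**(1.3) Notation.** A *circuit on* $\{1,\ldots,k\}$ is a directed cycle visiting each of these vertices once. For $k=1$ it is the loop $1\to1$, and for $k=2$ it is $1\to2\to1$. The weight $w(C)$ of a circuit $C$ is the sum of $w_{ij}$ over its edges $i\to j$.

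## 2. Preliminaries. Labeled Circuits

Let the numbers $h_i^s$, $v_i^s$ of Theorem 1.2 be given.

**(2.1) Definitions.** A circuit on $\{1,\ldots,k\}$, $k\le n$, is *labeled* if each edge carries an ordered pair $(s,t)\in\{1,\ldots,r\}^2$, called its *label*. An edge $i\to j$ with the label $(s,t)$ has the *value* $h_i^s+v_j^t$. The value $\operatorname{val}(C)$ of a labeled circuit $C$ is the sum of the values of its edges.

The *type* of $C$ is the multiset of its labels. We call $C$ *proper* if each of its labels has two equal entries. Thus the type determines whether $C$ is proper.

**(2.2) Insertion.** Take a labeled circuit on $\{1,\ldots,k-1\}$, one of its edges, and two indices $p,q\in\{1,\ldots,r\}$. To *insert* the vertex $k$ is to replace the chosen edge

$$i\xrightarrow{\ (s,t)\ }j \qquad\text{by}\qquad i\xrightarrow{\ (s,p)\ }k\xrightarrow{\ (q,t)\ }j .$$

This adds $v_k^p+h_k^q$ to the value. In the type, it replaces one copy of $(s,t)$ by $(s,p)$ and $(q,t)$. *Neither change depends on $i$ or $j$.*

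Every labeled circuit on $\{1,\ldots,k\}$ with $k\ge2$ results from an insertion, as we see by reading the replacement backwards at the vertex $k$. For $k=2$ we have $i=j=1$.

## 3. Constructing a Circuit of the Largest Weight

**(3.1) The algorithm.**

**Input:** the numbers $h_i^s$, $v_i^s$.

**Output:** a circuit on $\{1,\ldots,n\}$ of the largest weight.

**Algorithm:**

1. Let $L_1$ consist of the $r^2$ labeled loops at the vertex $1$.
2. For $k=2,\ldots,n$, insert $k$ in all possible ways into all members of $L_{k-1}$. For each type that occurs, keep one resulting circuit of the largest value. The circuits kept form $L_k$.
3. Among the proper members of $L_n$, output one of the largest value and forget its labels.

**(3.2) Lemma.** *For every labeled circuit $C$ on $\{1,\ldots,k\}$, the list $L_k$ contains a circuit of the same type whose value is at least $\operatorname{val}(C)$.*

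*Proof.* We use induction on $k$. If $k=1$, then $C\in L_1$. If $k\ge2$, then $C$ is obtained from some $C'$ by inserting $k$, with some indices $p,q$, into an edge with some label $(s,t)$. By induction, there is $D'\in L_{k-1}$ of the same type as $C'$ with $\operatorname{val}(D')\ge\operatorname{val}(C')$.

Since the types agree, $D'$ also has an edge labeled $(s,t)$. Insert $k$ there with the same $p,q$. By (2.2), the resulting circuit $D$ has the type of $C$, and $\operatorname{val}(D)\ge\operatorname{val}(C)$. Step 2 generates $D$, so it keeps a circuit of this type with value at least $\operatorname{val}(D)$. □

**(3.3) Proof of Theorem 1.2.** We begin with the running time of Algorithm 3.1. For a given $k$, a type is determined by the multiplicities of $r^2-1$ of the labels. Hence $L_k$ fits in an array of size $(n+1)^{r^2-1}$ indexed by these multiplicities. Each member admits at most $nr^2$ insertions, and writing down a new circuit with its type and value takes $O(n)$ operations. There are fewer than $n$ rounds, so the total is $O(n^{r^2+2})$. Each value is a sum of at most $2n$ input numbers, and so has polynomial size when the input is rational.

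We turn to correctness. By (1.2.1), every proper circuit $D$ satisfies $\operatorname{val}(D)\le w(D)$. Let $C$ be a circuit on $\{1,\ldots,n\}$ of the largest weight. Give each of its edges a label $(s,s)$, where $s$ attains the maximum in (1.2.1) for that edge. Then $C$ is proper and $\operatorname{val}(C)=w(C)$. By Lemma 3.2, the list $L_n$ has a proper member of value at least $\operatorname{val}(C)$. So Step 3 is well defined, and its output $D$ satisfies

$$w(D)\ \ge\ \operatorname{val}(D)\ \ge\ \operatorname{val}(C)\ =\ w(C). \qquad\square$$

## 4. Longest Hamiltonian Circuit in a Normed Space

It remains to approximate the norm by a maximum of finitely many linear forms. This step is standard.

**(4.1) Lemma.** *For every norm in $\mathbb{R}^d$ and every $0<\epsilon<1$ there are linear forms $f_1,\ldots,f_r$ with rational coefficients such that*

$$(1-\epsilon)\|x\|\ \le\ \max_s f_s(x)\ \le\ \|x\| \qquad\text{for all } x\in\mathbb{R}^d .$$

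*Proof.* Let $S=\{x:\|x\|=1\}$ and $u\in S$. A supporting hyperplane of the unit ball at $u$ gives a linear form $g$ with $g(u)=1$ and $g\le1$ on $S$. Since $S$ is bounded, some rational form $f_u$ differs from $(1-\epsilon/2)g$ by less than $\epsilon/2$ on $S$. Then $f_u\le1$ on $S$ and $f_u(u)>1-\epsilon$.

The open sets $\{x:f_u(x)>1-\epsilon\}$ cover the compact set $S$, so finitely many of them do. The corresponding forms satisfy both inequalities on $S$, and hence everywhere by homogeneity. □

**(4.2) Proof of Theorem 1.1.** Take the forms of Lemma 4.1 for $\epsilon=\delta/(2+\delta)$. They depend only on the fixed norm and on $\delta$, so they are constants of the algorithm. Run Algorithm 3.1 with

$$h_i^s=f_s(P_i),\qquad v_i^s=-f_s(P_i).$$

By Theorem 1.2 this takes polynomial time. Here $w_{ij}=\max_s f_s(P_i-P_j)$, so the length $\ell(C)$ of any circuit $C$ satisfies $(1-\epsilon)\ell(C)\le w(C)\le\ell(C)$. If $D$ is the output and $C$ is a longest circuit, then

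$$\ell(D)\ \ge\ w(D)\ \ge\ w(C)\ \ge\ (1-\epsilon)\,\ell(C).$$

Therefore $\ell(D)\le\ell(C)\le(1+\delta/2)\,\ell(D)$. □

If the unit ball is a polytope with the facet inequalities $f_s(x)\le1$, then $\|x\|=\max_s f_s(x)$. With these forms the algorithm returns a longest circuit exactly.

## 5. Counting Hamiltonian Circuits

The following statement implies [1, Theorem 1.1]. The argument is that of Kohn, Gottlieb and Kohn [7], Karp [6] and Bax [3].

**(5.1) Theorem.** *The Hamiltonian circuits of a directed graph $\Gamma$ on $\{1,\ldots,n\}$ can be counted in $O(n^3 2^n)$ operations. If one exists, it can be found in $O(n^5 2^n)$ operations. Both algorithms store $O(n^2)$ numbers.*

*Proof.* Hamiltonian circuits correspond bijectively to closed walks of length $n$ which start at $1$ and visit every vertex. For $X\subseteq\{2,\ldots,n\}$, let $N(X)$ be the number of closed walks of length $n$ which start at $1$ and avoid $X$. By inclusion and exclusion, the number of Hamiltonian circuits is $\sum_X(-1)^{|X|}N(X)$. The number $N(X)$ is the $(1,1)$ entry of the $n$-th power of the adjacency matrix of $\Gamma-X$, so $n$ matrix-vector multiplications compute it. We add the terms one at a time, reusing the space.

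To find a circuit, examine the at most $n^2$ edges in turn, and delete an edge whenever the count stays positive without it. The final graph has a Hamiltonian circuit, and each remaining edge lies on all of its Hamiltonian circuits. So the remaining edges form one such circuit. □

## 6. Remarks

The simplicity of Algorithm 3.1 has a price in speed. Its exponent is $r^2+O(1)$, as in [1]. The algorithm of [2] takes $O(n^{r-2}\log n)$ operations for a polyhedral norm with $r$ facets, and the scheme of [10] takes $O(n^3)$ operations for fixed dimension and error.

As in [1], Theorem 1.1 asserts that an algorithm exists for each fixed norm; writing it down requires knowing the forms $f_s$. For the Euclidean norm, choose an integer $N\ge\sqrt d/\epsilon$ and take the forms $\langle b,\cdot\rangle$ for all $b\in N^{-1}\mathbb{Z}^d$ in the unit ball. Indeed, rounding the coordinates of a unit vector $u$ toward zero gives such a $b$ with $\|b-u\|\le\epsilon$, and then $\langle b,u\rangle\ge1-\epsilon$.

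Sections 2 and 3 make no assumption on the signs of the numbers $h_i^s$, $v_i^s$. Changing all signs, we see that for fixed $r$ the same algorithm finds a circuit of the smallest weight when the weights are given as $w_{ij}=\min_s(h_i^s+v_j^s)$. This case is also covered by [2].
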